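\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lp}[theorem]{LP}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\detlb}{detlb}
\DeclareMathOperator{\herdisc}{herdisc}

\title{Group Fair Matchings with Overlapping Groups:\\ Hardness from Hereditary Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
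We study many-to-one matchings of items to platforms in which each platform has a quota, or a convex cost, on the number of items it receives from each group. Laminar groups can be handled by network flows. For overlapping groups the problem is NP-hard in general, and one usually tolerates an additive error in the group counts. We determine how large this error has to be for every group structure, up to a factor polylogarithmic in the number of groups and assuming $\mathrm{P}\neq\mathrm{NP}$.

Fix any system of $\tau$ groups on a finite set of item types, one group being the set of all items. Let $D$ be the determinant lower bound on its hereditary discrepancy. The items, the platforms and the quotas form the input. Our main theorem is that, for an absolute constant $c>0$ and every integer $1\le\delta\le cD/\log^3(2\tau)$, it is NP-hard to match all items with additive error $\delta$, even if this can be done with no error. This holds with upper quotas only, and also with lower quotas only. The reduction has no freedom to design the groups: we show that a large subdeterminant by itself forces a hardness gadget to exist. In the other direction, error $O(D\log(2\tau))$ can be achieved in polynomial time for arbitrary convex costs, with a utility threshold met in full. For example, when the groups are all intersections of $d$ binary attributes, the best error achievable in polynomial time is $(2/\sqrt3)^d$ up to factors polynomial in $d$, unless $\mathrm{P}=\mathrm{NP}$.
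\end{abstract}

\section{Introduction}

School admissions, team formation and many other allocation tasks ask for a many-to-one matching in a bipartite graph whose two sides are called items and platforms. The items belong to groups, and each platform should receive a reasonable number of items from each group. This is commonly expressed through upper quotas, which prevent a group from dominating, and lower quotas, which protect minorities \cite{Huang,Bera,Sankar,PLN}. Panda, Sharma, Louis and Nimbhorkar \cite{PSLN} proposed a softer model. Each platform pays a convex cost for each of its group counts, and the total cost is minimized subject to a lower bound on the utility of the matching. They give flow-based algorithms for laminar groups, prove NP-hardness for general groups, and leave the treatment of overlapping groups open.

Overlapping groups are the usual case. Gender, age and region cut across one another, and a planner may also care about their intersections. A standard response to NP-hardness is to allow every group count to be off by an additive error. If each item is in at most $\Delta$ groups, iterative rounding achieves error $O(\Delta)$ \cite{BF,KLS,Bera}. Such a bound ignores most of the structure of the groups. For a laminar family, error $1$ suffices however large $\Delta$ is. A planner has one particular collection of groups, and would like to know what error that collection requires.

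Two kinds of lower bounds are known, and neither answers this question. First, if the groups have large hereditary discrepancy, then some fractional matching is far from every integral one \cite{LSV}. This limits rounding, but it says nothing about instances in which a perfectly fair matching exists and only has to be found. Second, discrepancy is NP-hard to approximate \cite{CNN}. In that reduction the set system encodes the hard instance, so the result says nothing about a set system chosen by someone else.

\textit{Our aim is to determine, for each fixed group structure, the smallest additive error that a polynomial-time algorithm can guarantee.}

\paragraph{Our Contributions:}
Let $\tau$ be the number of groups, and let $D$ be the determinant lower bound of the group structure, defined in Section~\ref{sec:problem}. It agrees with the hereditary discrepancy up to a factor polylogarithmic in $\tau$. The number of platforms is always part of the input.
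\begin{itemize}
\item {\bf Hardness for a fixed group structure:} Our main result is that error $\delta\ge1$ is NP-hard to achieve whenever $\delta\le cD/\log^3(2\tau)$, even when error $0$ is possible (Theorem~\ref{thm:hard}). It needs only unit utilities and quotas in one direction.
\item {\bf Gadgets from determinants:} The key step is a structural statement about $0/1$ matrices (Lemma~\ref{lem:rigid}). A large subdeterminant yields two bundles of items that cannot be blended without violating a quota that both of them satisfy.
\item {\bf A nearly matching algorithm:} By adapting known discrepancy algorithms, we achieve error $O(D\log(2\tau))$ for all convex costs and utilities, regardless of the numbers of items and platforms (Theorem~\ref{thm:alg}).
\item {\bf Intersectional groups:} Assuming $\mathrm{P}\ne\mathrm{NP}$, we deduce the optimal error, up to factors polylogarithmic in $\tau$, for groups defined by several attributes (Corollary~\ref{cor:examples}).
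\end{itemize}

\section{Our Problem and Results}\label{sec:problem}

{\bf Group structures:} A \emph{group structure} is a matrix $A\in\{0,1\}^{\tau\times T}$. Its rows are groups, its columns are item types, and $A_{jt}=1$ means that items of type $t$ belong to group $j$. Since platforms may constrain their total load, we assume that one row consists of ones only. The \emph{determinant lower bound} of $A$ is
\[
\detlb(A)=\max_{k}\ \max\bigl\{|\det B|^{1/k}: B\text{ is a }k\times k\text{ submatrix of }A\bigr\}.
\]
By Hadamard's inequality, $1\le\detlb(A)\le\sqrt\tau$. The \emph{hereditary discrepancy} $\herdisc(A)$ is the maximum, over sets $J$ of columns, of $\min_{\chi\in\{-1,1\}^J}\|A_J\chi\|_\infty$. We write $\log$ for the binary logarithm, and $v^+$ and $v^-$ for the positive and negative parts of a number or vector $v=v^+-v^-$. Inequalities, maxima and minima of vectors are coordinatewise.

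\medskip\noindent
{\bf Convex cost matching:} We use the model of \cite{PSLN}. An \emph{$A$-instance} has a bipartite graph $(I,P,E)$ with $n$ items and $m$ platforms, and a type $t(i)\in[T]$ for each item $i$. Many items may have the same type. A \emph{matching} $\cM\subseteq E$ contains at most one edge at each item. The \emph{load} of group $j$ on platform $p$ is
\[
\nu_p^j=\sum_{i:(i,p)\in\cM}A_{j,t(i)}.
\]
The instance also lists rational utilities $u_e$ for $e\in E$, a threshold $\ell$, and convex functions $f_p^j:\{0,\dots,n\}\to\mathbb{Q}$. The cost of $\cM$ is $\sum_{p,j}f_p^j(\nu_p^j)$. We assume that some matching has utility $\sum_{e\in\cM}u_e\ge\ell$, and let $OPT$ be the least cost of such a matching.

\begin{definition}\label{def:slack}
For an integer $\delta\ge1$, the \emph{$\delta$-relaxed cost} of $\cM$ is
\[
\cC_\delta(\cM)=\sum_{p\in P}\sum_{j=1}^\tau\min\bigl\{f_p^j(\nu):\ \nu\in\{0,\dots,n\},\ |\nu-\nu_p^j|\le\delta\bigr\}.
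\]
An algorithm has \emph{error $\delta$} if it always returns a matching with utility at least $\ell$ and $\cC_\delta(\cM)\le OPT$. Let $\delta^*(A)$ be the least $\delta\ge1$ for which some polynomial-time algorithm has error $\delta$ on all $A$-instances.
\end{definition}

An upper quota $b$ corresponds to the cost $(\nu-b)^+$, and a lower quota $b$ to the cost $(b-\nu)^+$. For these costs, $\cC_\delta(\cM)=0$ implies that no quota is violated by more than $\delta$. So Definition~\ref{def:slack} extends the usual notion of additive violation.

\subsection{Results}

In our main theorem the matrix $A$ is fixed and is not part of the input.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following holds for every group structure $A$ with $\tau$ groups and every integer $\delta$ with
\begin{equation}\label{eq:range}
1\le\delta\le \frac{c\,\detlb(A)}{\log^3(2\tau)}.
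\end{equation}
\begin{enumerate}[label=(\alph*)]
\item There is $\varepsilon=\varepsilon(A,\delta)>0$ such that, for $A$-instances with upper quotas only, it is NP-hard to distinguish between these cases:
\begin{itemize}
\item some matching of all $n$ items meets all the quotas;
\item every matching that exceeds no quota by more than $\delta$ leaves more than $\varepsilon n$ items unmatched.
\end{itemize}
\item For $A$-instances with lower quotas only, it is NP-hard to distinguish between these cases:
\begin{itemize}
\item some matching of all $n$ items meets all the quotas;
\item every matching falls short of some quota by more than $\delta$.
\end{itemize}
\end{enumerate}
\end{theorem}

The next theorem shows that the range \eqref{eq:range} is nearly the largest possible.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that takes a group structure $A$ with $\tau$ groups and an $A$-instance, runs in time polynomial in the size of both, and has error $O(\detlb(A)\log(2\tau))$.
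\end{theorem}

\begin{corollary}\label{cor:threshold}
If $\mathrm{P}\ne\mathrm{NP}$, then every group structure $A$ with $\tau$ groups satisfies
\[
\Omega\!\left(\frac{\detlb(A)}{\log^3(2\tau)}\right)\le\delta^*(A)\le O\bigl(\detlb(A)\log(2\tau)\bigr).
\]
Consequently $\Omega(\herdisc(A)/\log^{4.5}(2\tau))\le\delta^*(A)\le O(\herdisc(A)\log(2\tau))$. All implied constants are absolute.
\end{corollary}

\noindent{\bf Groups defined by attributes:} The discrepancy of many natural set systems is known, so Corollary~\ref{cor:threshold} gives concrete answers.

\begin{corollary}\label{cor:examples}
Assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{enumerate}[label=(\alph*)]
\item Let the types be $\{0,1\}^d$, with one group for every way of fixing some of the attributes. Then
\[
\Omega(d^{-4})\cdot(2/\sqrt3)^d\le\delta^*\le O(d)\cdot(2/\sqrt3)^d .
\]
\item Keep only the groups that fix at most $w$ attributes, where $w\ge1$ is a constant and $d>w$. Then
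\[
\Omega(d^{w/2}/\log^4d)\le\delta^*\le O(d^{w/2}\log d).
\]
\item Let the types be $[N]^d$, where $d$ is a constant and $N\ge2$, with one group for every product of $d$ intervals. Then
\[
\Omega(\log^{d-4}N)\le\delta^*\le O(\log^{d+1}N).
\]
\end{enumerate}
\end{corollary}

In part (a), each item is in $\Delta=2^d$ groups. The optimal error is about $1.155^d$, which is exponentially large and yet exponentially smaller than $\sqrt\Delta$. Theorems~\ref{thm:hard} and~\ref{thm:alg} are proved in Sections~\ref{sec:hard} and~\ref{sec:alg}, and the corollaries in Section~\ref{sec:examples}.

\section{Related Work}

The contrast between laminar and non-laminar groups appears in classified stable matching \cite{Huang}, in rank-maximal and popular matchings \cite{NNP}, and in the convex cost model \cite{PSLN}. Sankar et al.\ \cite{Sankar} approximate the size of a matching under exact upper quotas. Their reduction from independent set, like the one in \cite{PSLN}, creates one group per edge of a graph. Meeting quotas exactly is known to be NP-hard already for a constant number of groups \cite{CGH}. These results do not quantify the additive violation that a given group structure requires. A different relaxation, in which capacities are exceeded in order to guarantee each group a total utility, is studied in \cite{SMNS}.

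Additive violations are closely tied to discrepancy. The Beck--Fiala bound of $O(\Delta)$ \cite{BF} was recently improved to $O(\sqrt\Delta)$ by Guo, Fang and Lu \cite{GFL1,GFL2}. Lov\'asz, Spencer and Vesztergombi \cite{LSV} introduced the determinant lower bound, and Matou\v{s}ek \cite{Mat} showed that it is almost tight, using the algorithm of Bansal \cite{Bansal}. Jiang and Reis \cite{JR} efficiently color the columns of a $\tau\times T$ matrix with discrepancy $O(\detlb(A)\sqrt{\log\tau\log T})$. Theorem~\ref{thm:alg} is a version of their bound for many platforms, and it is assembled from known tools that we credit in Section~\ref{sec:alg}.

The closest earlier hardness result is due to Charikar, Newman and Nikolov \cite{CNN}. They show that it is NP-hard to tell whether $O(n)$ sets on $n$ points have discrepancy $0$ or $\Omega(\sqrt n)$. Manurangsi and Suksompong \cite{MS} prove a similar result for division into any fixed number of parts. There the number of parts is fixed and the sets are the input. In Theorem~\ref{thm:hard} the roles are reversed, which is what permits a lower bound for each set system separately. We know of no earlier result that derives NP-hardness from the discrepancy of an arbitrary given matrix.

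Two results in other areas have a similar form. Hereditary discrepancy determines, up to polylogarithmic factors, the error needed to answer a given set of linear queries with approximate differential privacy \cite{MN,NTZ}. That lower bound is information-theoretic. Raghavendra \cite{Rag} converts semidefinite integrality gaps into Unique Games hardness for every constraint satisfaction problem. Our proof uses neither technique.

\section{Hardness for a Fixed Group Structure}\label{sec:hard}

This section proves Theorem~\ref{thm:hard}. We reduce from the following gap version of three-dimensional matching.

\begin{theorem}[Petrank \cite{Petrank}]\label{thm:petrank}
There are constants $K\ge3$ and $\varepsilon_0\in(0,1)$ for which the following problem is NP-hard. The input consists of disjoint sets $X_1,X_2,X_3$ of equal size $q$ and a collection of triples from $X_1\times X_2\times X_3$, with each element in at most $K$ triples. One must decide whether there are $q$ pairwise disjoint triples, or every family of pairwise disjoint triples has size at most $(1-\varepsilon_0)q$.
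\end{theorem}

Let $\mu$ be the number of triples. We may assume that every element lies in a triple, since otherwise the answer is evident. Then $q\le\mu\le Kq$. By taking disjoint copies, we may also assume that $q$ exceeds any given constant. Throughout the section we fix $A$, an integer $\delta\ge1$, and the absolute constant
\[
\eta=\frac{\varepsilon_0}{3K+1}\le\frac1{10}.
\]

\subsection{Instance Construction}\label{subsec:construction}

A vector $x\in\Z^T$ describes two bundles of items, one with $x_t^+$ items of each type $t$ and one with $x_t^-$. Consider a platform that is offered both bundles and has the smallest upper quotas that admit either one. We want to choose $x$ so that the platform is effectively forced to pick one of the two, even if it may exceed its quotas by $\delta$.

\begin{definition}\label{def:rigid}
A \emph{part} of $x\in\Z^T$ is a vector $y\in\Z^T$ such that $y_t$ lies between $0$ and $x_t$, inclusive, for every $t$. A part $y$ is
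\begin{itemize}
\item \emph{admissible} if $Ay\le(Ax)^++\delta\one$;
\item \emph{mixed} if $\eta\|x^+\|_1\le\|y^+\|_1\le(1-\eta)\|x^+\|_1$.
\end{itemize}
A \emph{halving} of $x$ is a random admissible part $y$ that satisfies $\Ex[y]=x/2$ and is mixed with probability at least $\eta$. We call $x$ \emph{rigid} if $\|x^+\|_1\ge3$ and $x$ has no halving.
\end{definition}

The parts $0$ and $x$ are always admissible. If $y$ is a part, then so is $x-y$, and one of them is mixed if and only if the other is. The following lemma is the heart of the paper.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $C$ such that, if no vector is rigid, then $\detlb(A)\le C\delta\log^3(2\tau)$.
\end{lemma}

\paragraph{Proof Sketch:} Take a $k\times k$ submatrix $B$ with large determinant, and mark a random set of its rows. Linear algebra gives a vector $x$ such that $Bx$ is nonpositive on the marked rows and has a large positive part elsewhere. Halve $x$ repeatedly, $O(\log k)$ times. The marked rows stay below $\theta=O(\delta\log k)$. There are few integer vectors of small norm, so a vector $y$ that keeps the marked rows below $\theta$ can push only about $\|y\|_1\log k$ rows above $\theta$. Hence each halving removes little of the excess over $\theta$, measured relative to the size of the vector. But almost no excess is left at the end, so the initial excess was small.

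\medskip
Now let $x$ be a rigid vector and let $L=\|x^+\|_1$. Create a set $S^+$ containing $x_t^+$ \emph{slots} of each type $t$, and a set $S^-$ containing $x_t^-$ slots of each type $t$. Split $S^+$ into sets $S_1,S_2,S_3$, each of size at least $\lfloor L/3\rfloor\ge L/5$. From an instance of Theorem~\ref{thm:petrank} we build the following $A$-instance. Using one platform per triple follows the scheduling reductions of Lenstra, Shmoys and Tardos \cite{LST}.

\medskip\noindent
{\bf Platforms:} There is a \emph{triple platform} for each triple, and a \emph{collector} for each slot in $S^-$.

\medskip\noindent
{\bf Items and edges:} Every item has the type of its slot.
\begin{enumerate}
\item For $a\in\{1,2,3\}$, $v\in X_a$ and $\omega\in S_a$, there is a \emph{shared item} $(v,\omega)$. It is adjacent to the triples that contain $v$.
\item For each triple $p$ and each $\omega\in S^-$, there is a \emph{private item} $(p,\omega)$. It is adjacent to $p$ and to the collector of $\omega$.
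\end{enumerate}
Thus a triple platform is adjacent to exactly one item for each slot, and $n=qL+\mu|S^-|\le Kq\|x\|_1$.

\medskip\noindent
{\bf Quotas:} In the \emph{upper instance}, each triple platform has the vector of upper quotas $\max(Ax^+,Ax^-)$, and each collector has upper quota $q$ on its total load. In the \emph{lower instance}, each triple platform has the vector of lower quotas $\min(Ax^+,Ax^-)$, and each collector has lower quota $q$ on its total load. There are no other quotas.

\begin{lemma}\label{lem:reduction}
For every rigid $x$ there are $\varepsilon>0$ and $q_0$ such that the following holds for $q\ge q_0$.
\begin{enumerate}[label=(\roman*)]
\item If there are $q$ disjoint triples, then both instances have a matching of all items that meets all the quotas.
\item Suppose the upper instance has a matching that violates no quota by more than $\delta$ and leaves at most $\varepsilon n$ items unmatched, or the lower instance has a matching that violates no quota by more than $\delta$. Then there are more than $(1-\varepsilon_0)q$ disjoint triples.
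\end{enumerate}
\end{lemma}

\paragraph{Proof Sketch:} The items taken by a triple platform determine a part of $x$. The supply of items and the quotas of the collectors nearly fix the average of these parts. Rigidity then implies that few of them are mixed. So most shared items go to platforms that take nearly all the shared items they see, and the triples of those platforms are disjoint.

\subsection{Detailed Proof of Correctness}

We begin with Lemma~\ref{lem:rigid}. Fix a $k\times k$ submatrix $B$ of $A$, with singular values $\sigma_1\ge\dots\ge\sigma_k$. We identify $\Z^k$ with the vectors of $\Z^T$ supported on the columns of $B$. Parts of such vectors again lie in $\Z^k$. Fix $r\in[k]$ and put
\[
\Lambda=\ln(2k+1),\qquad \beta=6\Lambda\,\frac kr,\qquad h=\left\lceil\frac{5\Lambda}{\eta^2}\right\rceil .
\]
Note that $\Lambda>1$. The next three lemmas give a bound on $\sigma_r$. The first is a standard sampling argument, as used for $\varepsilon$-nets \cite{HW}.

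\begin{lemma}\label{lem:marked}
There is a set $R$ of at most $r/2$ rows of $B$ with the following property. If $\theta\ge0$, $x\in\Z^k$ and $(Bx)_j\le\theta$ for all $j\in R$, then at most $\beta\|x\|_1$ rows $j$ of $B$ have $(Bx)_j>\theta$.
\end{lemma}

\begin{proof}
The claim is trivial for $x=0$. If $r=1$, then $\beta\ge k$ and $R=\emptyset$ works. Otherwise let $\rho=\lfloor r/2\rfloor\ge r/3$, and form $R$ by drawing $\rho$ rows independently and uniformly.

For $x\ne0$ let $N_x=\lceil2\Lambda k\|x\|_1/\rho\rceil$. If $N_x\le k$, let $J_x$ consist of the $N_x$ rows with the largest values of $(Bx)_j$, breaking ties by index. Then
\[
\Pr[R\cap J_x=\emptyset]\le e^{-\rho N_x/k}\le(2k+1)^{-2\|x\|_1}.
\]
At most $(2k)^a$ integer vectors have $\ell_1$-norm $a$, and $\sum_{a\ge1}(2k+1)^{-a}<1$. So some choice of $R$ meets every set $J_x$. Fix this choice.

Let $x\ne0$ and $\theta$ be as in the statement. If at least $N_x$ rows exceeded $\theta$, then all rows of $J_x$ would, including one in $R$. Hence the number of such rows is at most $N_x-1<2\Lambda k\|x\|_1/\rho\le\beta\|x\|_1$.
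\end{proof}

From now on $R$ is the set given by Lemma~\ref{lem:marked}.

\begin{lemma}\label{lem:start}
There is $x_0\in\Z^k$ such that $\|x_0\|_1\le2k^2$, $(Bx_0)_j\le0$ for all $j\in R$, and
\[
\|(Bx_0)^+\|_1\ge k^2\left(\sigma_r\sqrt{\frac r{8k}}-1\right).
\]
\end{lemma}

\begin{proof}
If $\sigma_r=0$, take $x_0=0$. Otherwise let $U$ be the span of the first $r$ right singular vectors, so that $\|Bz\|_2\ge\sigma_r\|z\|_2$ for $z\in U$. The subspace
\[
V=\{Bz:\ z\in U,\ (Bz)_j=0\text{ for all }j\in R\}
\]
has dimension at least $r-|R|\ge r/2$. Let $v=Bz$, with $z\in U$, be a vertex of the polytope $V\cap[-1,1]^k$. At least $\dim V$ coordinates of $v$ have absolute value $1$, so $\|v\|_2^2\ge r/2$. Therefore
\[
\|v\|_1\ge\|v\|_2^2\ge\sqrt{r/2}\;\sigma_r\|z\|_2\ge\sigma_r\sqrt{\frac r{2k}}\;\|z\|_1 .
\]
Negate $z$ if necessary so that $\|(Bz)^+\|_1\ge\|Bz\|_1/2$, and rescale it so that $\|z\|_1=k^2$. Then $\|(Bz)^+\|_1\ge k^2\sigma_r\sqrt{r/(8k)}$.

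Obtain $x_0$ by rounding every coordinate of $z$ down. Then $\|x_0\|_1\le k^2+k\le2k^2$. Since the entries of $B$ lie in $[0,1]$, we have $Bz-k\one\le Bx_0\le Bz$. The upper bound gives $(Bx_0)_j\le0$ for $j\in R$, and the lower bound gives $\|(Bx_0)^+\|_1\ge\|(Bz)^+\|_1-k^2$.
\end{proof}

\begin{lemma}\label{lem:process}
If no vector is rigid, then the vector $x_0$ of Lemma~\ref{lem:start} satisfies
\[
\|(Bx_0)^+\|_1\le1+kh\delta+2k^2h^2\delta\beta .
\]
\end{lemma}

\begin{proof}
Define random vectors $x_1,\dots,x_h$ as follows. If $\|x_s^+\|_1\ge3$, draw $x_{s+1}$ from a halving of $x_s$, which exists because $x_s$ is not rigid. Otherwise let $x_{s+1}$ be $0$ or $x_s$, each with probability $1/2$. In both cases $x_{s+1}$ is an admissible part of $x_s$ with conditional mean $x_s/2$. Since a part never reverses the sign of a coordinate,
\begin{equation}\label{eq:size}
2^s\,\Ex\|x_s\|_1=\|x_0\|_1\le2k^2 .
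\end{equation}
Put $\theta=h\delta\ge2$. Admissibility and induction give $(Bx_s)_j\le s\delta\le\theta$ for all $j\in R$ and $s\le h$. By Lemma~\ref{lem:marked}, at most $\beta\|x_s\|_1$ coordinates of $Bx_s$ exceed $\theta$. We track the excess
\[
\Phi(x)=\sum_{j}\bigl((Bx)_j-\theta\bigr)^+ .
\]

\smallskip\noindent
{\bf The excess decreases slowly.} By Jensen's inequality,
\[
2\,\Ex[\Phi(x_{s+1})\mid x_s]\ge2\,\Phi(x_s/2)=\sum_j\bigl((Bx_s)_j-2\theta\bigr)^+\ge\Phi(x_s)-\theta\beta\|x_s\|_1 .
\]
The last step holds because raising the threshold from $\theta$ to $2\theta$ loses at most $\theta$ in each coordinate that exceeds $\theta$, and nothing in the others. Multiply by $2^s$, take expectations, and sum over $s<h$. By \eqref{eq:size},
\begin{equation}\label{eq:slow}
2^h\,\Ex[\Phi(x_h)]\ge\Phi(x_0)-2k^2h\theta\beta .
\end{equation}

\smallskip\noindent
{\bf Little excess is left at the end.} Let $\psi(x)=\|x^+\|_1^2$ if $\|x^+\|_1\ge3$, and $\psi(x)=0$ otherwise. Every coordinate of $Bx$ is at most $\|x^+\|_1$, and $\theta\ge2$. Hence $\Phi(x)\le k\,\psi(x)$ for every $x\in\Z^k$.

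Condition on $x_s$, and suppose $\|x_s^+\|_1\ge3$. The ratio $\xi=\|x_{s+1}^+\|_1/\|x_s^+\|_1$ lies in $[0,1]$, has mean $1/2$, and lies in $[\eta,1-\eta]$ with probability at least $\eta$. So
\[
\Ex[\xi^2]=\tfrac12-\Ex[\xi(1-\xi)]\le\tfrac12-\eta^2(1-\eta)\le\tfrac12(1-\eta^2).
\]
This gives $2\,\Ex[\psi(x_{s+1})\mid x_s]\le(1-\eta^2)\psi(x_s)$. The same inequality holds when $\|x_s^+\|_1\le2$, since both sides then vanish. Therefore
\begin{equation}\label{eq:end}
2^h\,\Ex[\Phi(x_h)]\le k(1-\eta^2)^h\psi(x_0)\le4k^5e^{-5\Lambda}\le1 .
\end{equation}

By \eqref{eq:slow} and \eqref{eq:end}, $\Phi(x_0)\le1+2k^2h\theta\beta$. Finally, $\|(Bx_0)^+\|_1\le\Phi(x_0)+k\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Combining Lemmas~\ref{lem:start} and~\ref{lem:process} and dividing by $k^2$ gives
\[
\sigma_r\sqrt{\frac r{8k}}\le2+h\delta+12h^2\Lambda\delta\,\frac kr\le15h^2\Lambda\delta\,\frac kr .
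\]
Thus $\sigma_r\le43h^2\Lambda\delta\,(k/r)^{3/2}$ for every $r\in[k]$. Since $\prod_{r=1}^k(k/r)=k^k/k!\le e^k$,
\[
|\det B|^{1/k}=\Bigl(\prod_{r=1}^k\sigma_r\Bigr)^{1/k}\le43e^{3/2}h^2\Lambda\delta .
\]
Here $h\le6\Lambda/\eta^2$ and $\Lambda\le\ln(2\tau+1)=O(\log(2\tau))$. As $\eta$ is an absolute constant and $B$ was arbitrary, the lemma follows.
\end{proof}

We turn to the reduction. It uses the fact that rigidity survives a small change of the mean.

\begin{observation}\label{obs:robust}
If $x$ is rigid, then there is $\zeta>0$ such that every random admissible part $y$ with $\|\Ex[y]-x/2\|_\infty\le\zeta$ is mixed with probability less than $\eta$.
\end{observation}

\begin{proof}
There are finitely many admissible parts. The distributions on them that give probability at least $\eta$ to the mixed parts form a compact, possibly empty, set. Their means form a compact set that does not contain $x/2$.
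\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(i) Each of the $q$ disjoint triples takes all its shared items and sends its private items to the collectors. Every other triple keeps its private items. All items are matched, every collector receives exactly $q$ items, and the load vector of each triple platform is $Ax^+$ or $Ax^-$. So the quotas of both instances are met.

\smallskip
(ii) With $\zeta$ from Observation~\ref{obs:robust}, put
\[
\kappa=\min\left\{\frac\eta2,\ \frac{\zeta}{\|x\|_\infty}\right\},\qquad\varepsilon=\frac{\kappa}{2K\|x\|_1},\qquad q_0=\frac{2\delta}{\kappa}.
\]
Then $\varepsilon n+\delta\le\kappa q$. For a slot $\omega$, let $g_\omega$ be the number of triple platforms that take their item of slot $\omega$. We first modify the given matching so that
\begin{equation}\label{eq:even}
|g_\omega-q|\le\kappa q\quad(\omega\in S^+),\qquad\qquad|g_\omega-(\mu-q)|\le\kappa q\quad(\omega\in S^-),
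\end{equation}
while the triple platforms still violate no quota by more than $\delta$. Recall that a slot in $S^+$ has $q$ items and a slot in $S^-$ has $\mu$ items.

In the upper instance, $q-\varepsilon n\le g_\omega\le q$ for $\omega\in S^+$. A collector holds at most $q+\delta$ items, so $g_\omega\ge\mu-q-\delta-\varepsilon n$ for $\omega\in S^-$. Unmatch private items from triple platforms until $g_\omega\le\mu-q$ for each $\omega\in S^-$. Loads only decrease, and \eqref{eq:even} holds.

In the lower instance, match every unmatched item to an adjacent triple platform. If a collector holds more than $q$ items, move the surplus items to their triple platforms. Loads of triple platforms only increase. Now $g_\omega=q$ for $\omega\in S^+$, and $\mu-q\le g_\omega\le\mu-q+\delta$ for $\omega\in S^-$. Again \eqref{eq:even} holds.

\smallskip\noindent
{\bf Few platforms are mixed.} For a triple platform $p$, let $y_p$ be the vector counting its items by type, minus $x^-$. Then $y_p$ is a part of $x$, the load vector of $p$ is $Ay_p+Ax^-$, and $p$ takes $\|y_p^+\|_1$ shared items. We have
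\[
\max(Ax^+,Ax^-)=Ax^-+(Ax)^+,\qquad\min(Ax^+,Ax^-)=Ax^+-(Ax)^+ .
\]
So in the upper instance every $y_p$ is admissible, and in the lower instance every $x-y_p$ is admissible.

By \eqref{eq:even}, $\|\sum_py_p-qx\|_\infty\le\kappa q\|x\|_\infty\le\zeta q$. Form a list of $2\mu$ vectors, consisting of the $\mu$ vectors $y_p$, then $\mu-q$ copies of $x$, and $q$ copies of $0$. A uniformly random entry $y$ of this list satisfies $\|\Ex[y]-x/2\|_\infty\le\zeta$. Apply Observation~\ref{obs:robust} to $y$ in the upper instance, and to $x-y$ in the lower instance. In both cases, fewer than $2\eta\mu$ of the parts $y_p$ are mixed.

\smallskip\noindent
{\bf Many platforms are full.} Call $p$ \emph{full} if $\|y_p^+\|_1>(1-\eta)L$. Suppose two full triples contain the same element $v\in X_a$. Each of the $|S_a|\ge L/5\ge2\eta L$ items $(v,\omega)$ is missed by at least one of the two. This is impossible, since each misses fewer than $\eta L$ of its shared items. So the full triples are pairwise disjoint. Let $F$ be their number.

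By \eqref{eq:even}, at least $(1-\kappa)qL$ shared items are matched. A triple platform that is neither full nor mixed takes fewer than $\eta L$ of them. Hence $(1-\kappa)q\le F+2\eta\mu+\eta\mu$, and
\[
F\ge(1-\kappa-3K\eta)\,q>\bigl(1-(3K+1)\eta\bigr)q=(1-\varepsilon_0)q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $c=1/(2C)$, with $C$ from Lemma~\ref{lem:rigid}. If $\delta$ satisfies \eqref{eq:range}, that lemma provides a rigid vector $x$. It depends only on $A$ and $\delta$, so it is a constant of the reduction. The instances of Section~\ref{subsec:construction} can therefore be built in polynomial time. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:petrank}, the upper instance proves part (a) and the lower instance proves part (b).
\end{proof}

\section{Approximate Matching Algorithm for Arbitrary Groups}\label{sec:alg}

This section proves Theorem~\ref{thm:alg}. Write $D=\detlb(A)$, and let $\bar f_p^j$ be the piecewise linear interpolation of $f_p^j$ on $[0,n]$. Since each $\bar f_p^j$ is convex, the following relaxation can be written as a linear program of polynomial size. Its value is at most $OPT$.

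\begin{lp}\label{lp}
\begin{align*}
\min\quad&\sum_{p\in P}\sum_{j=1}^\tau\bar f_p^j\Bigl(\sum_{i:(i,p)\in E}A_{j,t(i)}\,x_{ip}\Bigr)\\
\text{subject to}\quad&\sum_{e\in E}u_ex_e\ge\ell,\qquad\sum_{p:(i,p)\in E}x_{ip}\le1\quad(i\in I),\qquad x\ge0 .
\end{align*}
\end{lp}

We round a solution one binary digit at a time, as in \cite{LSV}, pairing the variables of each item as in \cite{Doerr}. Each digit leads to the following problem. Let $H$ be a directed multigraph without loops in which every edge has a type. For a vertex $v$, let $B_v$ be the matrix with $\tau$ rows and one column per edge. The column of an edge of type $t$ is column $t$ of $A$ if $v$ is its head, the negative of that column if $v$ is its tail, and zero otherwise.

\begin{lemma}\label{lem:orient}
In deterministic polynomial time one can find $\chi\in\{-1,1\}^{E(H)}$ such that $\|B_v\chi\|_\infty\le\delta_0$ for every vertex $v$, where $\delta_0=O(D\log(2\tau))$.
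\end{lemma}

\paragraph{Proof Sketch:} We move a fractional signing in directions that avoid the gradient and the top eigenvectors of an exponential potential, following \cite{LRR,Larsen,PV}. Every vertex has its own potential and its own measure of progress. This is why the size of $H$ does not enter the bound.

\subsection{Detailed Proof of Correctness}

The first lemma is the Cauchy--Binet argument of \cite{Mat,JR}.

\begin{lemma}\label{lem:eigen}
Let $B$ be a $\tau\times a$ matrix whose columns are columns of $A$ up to sign. Let $W$ be a nonnegative diagonal matrix of trace $1$. For $k\in[a]$, the $k$-th largest eigenvalue of $B^{\top}WB$ is at most $e^2aD^2/k^2$.
\end{lemma}

\begin{proof}
The $k$-th power of this eigenvalue is at most the sum of the principal $k\times k$ minors of $B^\top WB$. By the Cauchy--Binet formula, that sum is
\[
\sum_{|R|=|J|=k}\det(B_{R,J})^2\prod_{j\in R}W_{jj}\le\binom ak\frac{D^{2k}}{k!}\le\left(\frac{e^2aD^2}{k^2}\right)^k.\qedhere
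\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orient}]
The procedure has a parameter $\lambda\le1$. We run it for each $\lambda=2^{-a}$ with $0\le a\le\lceil\log\tau\rceil$ and keep the best output. So we may assume $1/(2D)\le\lambda\le1/D$.

Maintain $z\in[-1,1]^{E(H)}$, starting from $z=0$. An edge $e$ is \emph{alive} if $|z_e|<1$. Let $n_v$ be the number of alive edges at $v$, and define
\[
Z_v=\sum_{j=1}^\tau\cosh\bigl(\lambda(B_vz)_j\bigr),\qquad G_v=1+\sum_{e\ni v}(1-z_e^2).
\]
Let $W_v$ be the diagonal matrix with entries $\cosh(\lambda(B_vz)_j)/Z_v$. Let $Q_v$ be the restriction of $B_v^\top W_vB_v$ to the alive edges at $v$.

While some edge is alive, choose a unit vector $y$ that is supported on the alive edges and satisfies the following equations. Here $y_v$ is the restriction of $y$ to the alive edges at $v$.
\begin{enumerate}
\item If $n_v>8\tau$, then $B_vy=0$.
\item If $8<n_v\le8\tau$, then $\sum_{e\ni v}z_ey_e=0$ and $\sum_j\sinh(\lambda(B_vz)_j)(B_vy)_j=0$, and $y_v$ is orthogonal to the top $\lceil n_v/4\rceil-1$ eigenvectors of $Q_v$.
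\end{enumerate}
Each vertex with $n_v>0$ imposes fewer than $n_v/2$ equations. There are $\sum_vn_v/2$ alive edges, so $y$ exists. Choose its sign so that $\langle z,y\rangle\ge0$. Replace $z$ by $z+\alpha y$, where $\alpha$ is the largest number that is at most $1/(8\tau)$ and keeps $z$ in the cube. Each step either reduces the number of alive edges or increases $\|z\|_2^2$ by at least $1/(8\tau)^2$. After $O(\tau^2|E(H)|)$ steps, $z$ is a sign vector $\chi$.

Fix a vertex $v$. Steps taken while $n_v>8\tau$ keep $B_vz=0$, and hence $Z_v=\tau$. Consider a step with $8<n_v\le8\tau$, and use primes for the values after it. We have $G_v'=G_v-\alpha^2\|y_v\|_2^2$ and $1\le G_v'\le G_v\le2n_v$. By Lemma~\ref{lem:eigen} with $k=\lceil n_v/4\rceil$,
\[
y_v^\top Q_vy_v\le16e^2D^2\,\|y_v\|_2^2/n_v .
\]
Every coordinate of $\lambda\alpha B_vy$ has absolute value at most $1$. For $|b|\le1$ we have $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$. The linear terms cancel by the choice of $y$, so
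\[
\ln\frac{Z_v'}{Z_v}\le\lambda^2\alpha^2\,y_v^\top Q_vy_v\le32e^2\,\frac{G_v-G_v'}{G_v}\le32e^2\ln\frac{G_v}{G_v'} .
\]
These steps are consecutive, and $G_v\le1+8\tau$ before the first of them. Hence $\ln Z_v\le\ln\tau+32e^2\ln(1+8\tau)$ at the first moment when $n_v\le8$. At that moment
\[
\|B_vz\|_\infty\le\lambda^{-1}\ln(2Z_v)=O(D\log(2\tau)).
\]
The remaining alive edges at $v$ change each coordinate of $B_vz$ by at most $16$ in total.

Exact real arithmetic is not needed. Replacing the equations by rational approximations does not change their number, so $y$ still exists. The equations were used only to estimate the one-step changes of $B_vz$, $Z_v$ and $G_v$. Since there are polynomially many steps, polynomially many bits of precision add at most $1$ to the final bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $x$ be an optimal solution of LP~\ref{lp}, with loads $\bar\nu_p^j$. Add a dummy platform, adjacent to every item with utility $0$, to hold the unmatched fractions. The variables of each item now sum to $1$.

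Let $b$ be the least integer with $2^b\ge n(m+1)$. For each item, pick an edge of largest utility. Round its other variables down to multiples of $2^{-b}$, and give the remainder to the picked edge. The utility does not decrease, and each load changes by at most $nm2^{-b}\le1$.

For $s=b,b-1,\dots,1$, proceed as follows. At this point $2^sx$ is integral, and its entries at each item sum to the even number $2^s$. So the odd entries at each item can be split into pairs. For each pair $x_{ip},x_{ip'}$, put an edge of type $t(i)$ from $p$ to $p'$ in a multigraph $H$ on the platforms. Apply Lemma~\ref{lem:orient}. For each such edge $e$, add $2^{-s}\chi_e$ to $x_{ip'}$ and subtract it from $x_{ip}$. The change in utility is linear in $\chi$, so by negating $\chi$ if necessary we make it nonnegative. The variables stay nonnegative, their sums at the items are unchanged, and $2^{s-1}x$ becomes integral. The load vector of $p$ changes by $2^{-s}B_p\chi$.

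At the end $x$ is integral. Deleting the dummy platform gives a matching $\cM$ with utility at least $\ell$ and $|\nu_p^j-\bar\nu_p^j|\le\delta_0+1$ for all $p$ and $j$. Let $\delta=\lceil\delta_0\rceil+2$. Both $\lfloor\bar\nu_p^j\rfloor$ and $\lceil\bar\nu_p^j\rceil$ are within $\delta$ of $\nu_p^j$, and at one of them $f_p^j$ is at most $\bar f_p^j(\bar\nu_p^j)$. Summing over $p$ and $j$ gives $\cC_\delta(\cM)\le OPT$.
\end{proof}

\section{Limitations and Future Work}

Our two bounds differ by a factor $O(\log^4(2\tau))$. The constant $c$ is very small, and Theorem~\ref{thm:hard} says nothing when $\detlb(A)<\log^3(2\tau)/c$. In particular, we do not characterize the classes of group structures that admit constant error.

The lower bound needs an unbounded number of platforms. If both $A$ and $m$ are fixed, one can enumerate how many items of each type go to each platform and solve a weighted flow problem for each choice.

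Finally, we measure the largest error in any group count. The best additive error in the total cost for a specific smooth penalty, such as the quadratic one used in the experiments of \cite{PSLN}, remains open.

\section{Consequences for Specific Groups}\label{sec:examples}

The \emph{factorization norm} $\gamma_2(A)$ is the minimum, over all factorizations $A=UV$, of the largest Euclidean norm of a row of $U$ times the largest Euclidean norm of a column of $V$. It is a norm, it does not increase on passing to a submatrix, and it is unchanged by repeating rows or adding zero rows. We use the following facts, all of which appear in Matou\v{s}ek, Nikolov and Talwar \cite{MNT}. Here $A$ is a $\tau\times T$ matrix.
\begin{enumerate}[label=(F\arabic*)]
\item $\detlb(A)\le\gamma_2(A)\le O(\log(2\tau))\detlb(A)$.
\item $\frac12\detlb(A)\le\herdisc(A)\le O(\sqrt{\log(2\tau)})\,\gamma_2(A)$. The first inequality is from \cite{LSV}.
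\item $\gamma_2$ is multiplicative under Kronecker products, and $\gamma_2(A)\ge\|A\|_*/\sqrt{\tau T}$, where $\|A\|_*$ is the sum of the singular values \cite{LSS}.
\item The matrix with rows $(1,0)$, $(0,1)$ and $(1,1)$ has $\gamma_2=2/\sqrt3$. The incidence matrix of the initial segments of $[N]$ has $\gamma_2=\Theta(\log N)$.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The upper bound in terms of $\detlb(A)$ is Theorem~\ref{thm:alg}. For the lower bound, suppose that $\delta=\delta^*(A)$ satisfies \eqref{eq:range}. Take an instance from Theorem~\ref{thm:hard}(a). Give every edge utility $1$ and set $\ell=n$. Replace each upper quota $b$ by the cost $(\nu-b)^+$, and let all other costs be zero.

In the first case of that theorem $OPT=0$, so an algorithm with error $\delta$ matches all items and exceeds no quota by more than $\delta$. In the second case no such matching exists. Checking the output distinguishes the two cases, which would give $\mathrm{P}=\mathrm{NP}$. Hence $\delta^*(A)>c\detlb(A)/\log^3(2\tau)$.

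Together with (F1), the two bounds give
\begin{equation}\label{eq:gamma}
\Omega\!\left(\frac{\gamma_2(A)}{\log^4(2\tau)}\right)\le\delta^*(A)\le O\bigl(\gamma_2(A)\log(2\tau)\bigr).
\end{equation}
The bounds in terms of $\herdisc(A)$ follow from (F2), using the left side of \eqref{eq:gamma} and Theorem~\ref{thm:alg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In each case we compute $\gamma_2(A)$ and apply \eqref{eq:gamma}.

(a) Here $A$ is the $d$-th Kronecker power of the first matrix in (F4). So $\tau=3^d$ and $\gamma_2(A)=(2/\sqrt3)^d$, as computed in \cite{MNT}.

(b) Here $\log(2\tau)=O(\log d)$. Every column of $A$ has $O(d^w)$ ones, so taking $U$ to be the identity gives $\gamma_2(A)=O(d^{w/2})$. For the converse, let $Y$ be the $\binom dw\times2^d$ matrix whose rows are the $\pm1$-valued parity functions on $w$ attributes. It is a signed sum of $2^w$ submatrices of $A$, one for each pattern of values of the $w$ attributes. So $\gamma_2(Y)\le2^w\gamma_2(A)$. The rows of $Y$ are orthogonal and have norm $2^{d/2}$, so (F3) gives $\gamma_2(Y)\ge\binom dw^{1/2}$. Thus $\gamma_2(A)=\Theta(d^{w/2})$.

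(c) The intervals of $[N]$ include the initial segments, and every interval is a difference of two initial segments, one possibly empty. By (F4), their incidence matrix has $\gamma_2=\Theta(\log N)$. The matrix $A$ is its $d$-th Kronecker power. So $\gamma_2(A)=\Theta(\log^dN)$, while $\log(2\tau)=O(\log N)$.
\end{proof}

\end{document}
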